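# Approximate core of join-subadditive cost games: a characterization by excluded minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cost games induced by nonlinear programs in which the shared cost is a sum of non-negative join-subadditive terms and the private costs are non-negative and non-increasing. This class contains uncapacitated concave-cost network and Leontief production games, directed Steiner tree games, and covering games with a non-negative submodular cost. We prove that a class of interaction graphs always allows a fixed fraction of the total cost to be shared stably if and only if it excludes a fixed minor. The fraction is at least $1/32$ on planar graphs, $\Omega(1/(h^2\log h))$ on graphs without a $K_h$ minor, and $1/(k+1)$ on graphs of treewidth $k$. Forests are exactly the graphs on which the core is always non-empty. For production games, the shares can be taken to be linear prices. These are existence results, and the main proof is a rounding argument based on Kempe chains.

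## 1 Introduction

This paper determines the classes of interaction graphs on which the following nonlinear cost game, with players $[n]:=\{1,\dots,n\}$, always has a constant-factor approximate core (Theorem 2 in Section 3.3):

$$
\mathbb{B}^n\ni w\mapsto \nu(w):=\inf_{x\in X}\Big[\sum_k f_k(x)+\sum_{i\in[n]}w_i\,g_i(x)\Big]. \tag{1}
$$

Here $\mathbb{B}=\{0,1\}$, and $X$ is a product of totally ordered sets. All costs are non-negative. The private cost $g_i$ of player $i$ is non-increasing. Each shared cost $f_k$ vanishes at zero and is *join-subadditive*:

$$
f_k(x\vee x')\le f_k(x)+f_k(x'). \tag{2}
$$

In words, combining two plans costs no more than running them separately. Costs may be infinite, so (1) also covers hard constraints.

For $\gamma\ge1$, the *$\gamma$-core* consists of the stable allocations that recover a $1/\gamma$ fraction of the cost:

$$
\gamma\text{-core}(\nu):=\{y\in\mathbb{R}^n_+:\ \mathbf 1_n^Ty\ge\nu(\mathbf 1_n)/\gamma,\ \ w^Ty\le\nu(w)\ \ \forall w\in\mathbb{B}^n\}.
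$$

Since $\nu$ is monotone, the $1$-core is the core.

Duality explains the cores of many linear games (Owen, 1975; Deng et al., 1999). Du et al. (2026) extend this approach to nonlinear games whose objective is bounded by a suitable linear function. On the cost side, their assumption says that joint action is no cheaper than separate action. They close by asking about the opposite regime, about cost games such as lot-sizing in which the players enter the objective, and about approximate cores of nonlinear games. Game (1) contains the submodular covering and lot-sizing games that motivate these questions.

With economies of scale, the core is often empty (Megiddo, 1978; Goemans and Skutella, 2004; Trudeau, 2009). Positive results are known for special structures, including location on trees (Kolen, 1983) and single-stage lot-sizing (van den Heuvel et al., 2007; Chen and Zhang, 2016). In general, the greedy set cover analysis gives a non-empty $(1+\ln n)$-core (Chvátal, 1979).

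Planarity and excluded minors are known to give constant integrality gaps for some problems with few levels of decisions. Examples are weighted distance domination in planar graphs (Browne and Chang, 2026) and quasi-bipartite directed Steiner tree in minor-free graphs (Friggstad and Mousavi, 2023). For unrestricted planar directed Steiner tree with $n$ terminals, Chekuri et al. (2024) bound the gap of the cut relaxation by $O(\log^2 n)$. To our knowledge, no approximate core factor independent of $n$ was known for directed Steiner tree games or concave-cost flow games on planar networks.

We obtain the factor $32$ for every game (1) with a planar interaction graph, and a constant whenever a minor is excluded. Conversely, network games alone make the factor unbounded on every class that excludes no minor. Revenue games in which only connected coalitions have value behave differently: their factor is bounded exactly when the treewidth is bounded (Meir et al., 2013; Bousquet et al., 2015).

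The closest technique is quasi-uniform sampling for geometric set cover (Varadarajan, 2010; Chan et al., 2012). We share its goal of using each set with probability proportional to its fractional weight, and we use a counting argument in the style of Clarkson and Shor (1989). Quasi-uniform sampling needs a set system of low complexity, whereas balanced collections of coalitions can be arbitrarily complex even on a simple graph. We therefore sample some coalition plans and use them to cut the remaining plans into connected pieces. Two overlapping pieces lie in a common Kempe chain. A sparsity inequality for these chains lets us reweight the pieces so that they cover the unserved players at half the original expected cost.

Section 2 collects notation. Section 3 proves the rounding theorem and the characterization. Section 4 treats forests and bounded treewidth. Section 5 gives the applications, and Section 6 lists open questions. Three combinatorial proofs are in the Appendix.

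## 2 Preliminaries and notations

The join $x\vee x'$ is the coordinate-wise maximum, and $0\cdot\infty:=0$. For a vector $\alpha$ and an index set $S$, let $\alpha(S):=\sum_{v\in S}\alpha_v$. We write $R+a$ for $R\cup\{a\}$ and $R-a$ for $R\setminus\{a\}$. Graphs are finite and simple, and parallel edges created by contraction are merged.

We use three standard facts.

1. A bipartite planar graph $(V,E)$ has $|E|\le2|V|$.
2. Every non-empty graph without a $K_h$ minor has a vertex of degree $O(h\sqrt{\log h})$ (Kostochka, 1984; Thomason, 1984).
3. Suppose that distributions are given on the bags of a tree decomposition, and that adjacent bags have the same marginal on their intersection. Then they are the marginals of one joint distribution (Vorob'ev, 1962).

## 3 Nonlinear cost games

### 3.1 Kempe chains

A *coloring* of $G=(V,E)$ assigns colors from a finite palette to some of the vertices. It need not be proper. For distinct colors $a,b$, an *$ab$-chain* is a component $C$ of the subgraph induced by the vertices colored $a$ or $b$. Its two color classes are $C^a$ and $C^b$, and one of them may be empty. Chains that belong to different pairs of colors are counted separately.

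**Definition 1 (Kempe number).** Let $\kappa(G)$ be the least number such that, for every coloring and every $\alpha\in\mathbb{R}^V_+$,

$$
\Phi(\alpha):=\sum_{\{a,b\}}\ \sum_{ab\text{-chains }C}\min\{\alpha(C^a),\alpha(C^b)\}\ \le\ \kappa(G)\,\alpha(V).
$$

**Proposition 1.**

(i) If $G$ is planar, then $\kappa(G)\le4$.

(ii) If every non-empty minor of $G$ has a vertex of degree at most $\Delta$, where $\Delta\ge1$ is an integer, then $\kappa(G)\le4(8\Delta+1)^2$.

The proofs are in Appendices A and B. The difficulty is that chains with a common color can cross, so they cannot all be contracted to edges of a minor. Kriesell and Mohr (2019) study this obstacle in connection with Hadwiger's conjecture.

We need the dual form of Definition 1. Give each $ab$-chain two non-negative *shares* with

$$
\theta(C,a)+\theta(C,b)=1. \tag{3}
$$

Then $\Phi(\alpha)$ is the minimum over $\theta$ of the bilinear form $\sum_C[\theta(C,a)\alpha(C^a)+\theta(C,b)\alpha(C^b)]$. By the minimax theorem, every coloring has shares such that

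$$
\sum_{C\ni v}\theta(C,a)\le\kappa(G)\qquad\text{for every vertex } v \text{ of color } a. \tag{4}
$$

### 3.2 A rounding theorem

**Definition 2 (List system).** A *list system* on $G$ consists of a finite set $\Omega$ of *plans*, weights $\lambda\in\mathbb{R}^\Omega_+$, and a list $L_v\subseteq\Omega$ with a linear order $\prec_v$ for each vertex $v$. Earlier entries are better. A vertex is *full* if $\lambda(L_v)\ge1$.

A *labeling* assigns a label $\sigma(v)\in L_v\cup\{\bot\}$ to each vertex, where $\bot$ comes last in every order. It is *complete* if no full vertex has label $\bot$. It is *consistent* if, for all adjacent $u,v$,

$$
\sigma(v)\in L_u\ \Longrightarrow\ \sigma(u)\preceq_u\sigma(v).
$$

Let $\rho(G)$ be the least $\rho$ such that every list system on $G$ has a random complete consistent labeling with

$$
\Pr[a\in\sigma(B)]\le\rho\lambda_a\qquad\text{for every plan } a \text{ and every clique } B. \tag{5}
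$$

For $R\subseteq\Omega$, let $\sigma_R(v)$ be the first entry of $L_v$ that belongs to $R$, or $\bot$ if there is none. This labeling is always consistent. If every full vertex draws a plan from its list in proportion to $\lambda$, and $R$ is the set of plans drawn, then $\sigma_R$ is complete and satisfies (5) with $\rho=|V|$. Thus $\rho(G)$ is finite. The least value is attained because, for each system, the distributions on labelings form a compact set.

We may *split* a plan into copies that divide its weight and are consecutive in every list containing it. A complete consistent labeling of the split system projects to one of the original system, and (5) is preserved.

**Theorem 1.** Let $\kappa$ be the larger of $\kappa(G)$ and the clique number of $G$. Then $\rho(G)\le8\kappa$.

*Proof.* Fix a list system and $\delta\in(0,1)$. By splitting, assume that all weights are at most $\delta$. For every $T\subseteq\Omega$, regard $\sigma_T$ as a coloring with palette $T$, and fix shares $\theta_T$ satisfying (3) and (4).

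*Sampling.* Put $t:=4\kappa$. Include each plan $a$ in a random set $R$ independently, with probability $t\lambda_a/(1+t\lambda_a)$. Then

$$
\Pr[R=T]=t\lambda_b\Pr[R=T-b]\qquad\text{for } b\in T. \tag{6}
$$

*The residual system.* For $a\notin R$, let

$$
U_R(a):=\{v:\ a\in L_v,\ a\prec_v\sigma_R(v)\}.
$$

The components of the subgraph induced by $U_R(a)$ are the *pieces* of $a$. If $b\notin R+a$, then $\sigma_{R+a+b}$ gives every vertex of $U_R(a)$ the color $a$ or $b$. Hence each piece $P$ of $a$ lies in a single $ab$-chain $C_b(P)$ of that coloring. Define

$$
z_R(a,P):=\sum_{b\notin R+a}\lambda_b\,\theta_{R+a+b}(C_b(P),a).
$$

Form a new list system on $G$ whose plans are the pairs $(a,P)$, with weights

$$
\lambda'_{(a,P)}:=\frac{2}{1-\delta}\,\lambda_a\,z_R(a,P).
$$

The new list $L'_v$ consists of the pairs with $v\in P$, ordered as in $L_v$.

Suppose that $v$ is full and $\sigma_R(v)=\bot$. Every $a\in L_v$ then has a piece containing $v$. For distinct $a,b\in L_v$, these two pieces lie in the same $ab$-chain of $\sigma_{R+a+b}$. By (3),

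$$
\lambda'(L'_v)\ \ge\ \frac2{1-\delta}\sum_{\{a,b\}\subseteq L_v,\ a\ne b}\lambda_a\lambda_b\ \ge\ \frac{\lambda(L_v)^2-\delta\lambda(L_v)}{1-\delta}\ \ge\ 1.
$$

So $v$ is also full in the new system.

*Combining the labelings.* Given $R$, draw a complete consistent labeling $\sigma'$ of the new system that satisfies (5) with $\rho(G)$. Set $\sigma(v):=a$ if $\sigma'(v)=(a,P)$, and $\sigma(v):=\sigma_R(v)$ if $\sigma'(v)=\bot$. Then $\sigma$ is complete, and $\sigma(v)\preceq_v\sigma_R(v)$ for all $v$.

To check consistency, let $u,v$ be adjacent with $a:=\sigma(v)\in L_u$. If $a\in R$ or $u\notin U_R(a)$, then $\sigma(u)\preceq_u\sigma_R(u)\preceq_u a$. Otherwise $u$ and $v$ lie in the same piece $P$ of $a$, and $\sigma'(v)=(a,P)\in L'_u$. Consistency of $\sigma'$ then gives $\sigma(u)\preceq_u a$.

*The probability bound.* Fix a plan $a$ and a clique $B$. At most one piece of $a$ meets $B$. Let $Z$ be its value $z_R(a,P)$, with $Z:=0$ if $a\in R$ or there is no such piece. Then

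$$
\Pr[a\in\sigma(B)]\le t\lambda_a+\frac{2\rho(G)}{1-\delta}\,\lambda_a\,\mathbb{E}Z. \tag{7}
$$

Expand $\mathbb{E}Z$, substitute $T=R+b$, and apply (6). This gives

$$
t\,\mathbb{E}Z=\sum_{T\not\ni a}\Pr[R=T]\sum_{b\in T}\eta(T,b).
$$

Here $\eta(T,b)=0$ if $U_{T-b}(a)$ misses $B$. Otherwise $\eta(T,b)=\theta_{T+a}(C,a)$, where $C$ is the unique $ab$-chain of $\sigma_{T+a}$ that meets the clique $B$.

For fixed $T$, all these shares belong to the same coloring $\sigma_{T+a}$. There are two cases.

- Some $v\in B$ has color $a$. Then all the chains in question contain $v$, and the inner sum is at most $\kappa(G)$ by (4).
- No vertex of $B$ has color $a$. Then $\eta(T,b)>0$ forces some vertex of $B$ to have color $b$, and the inner sum is at most $|B|$.

Therefore $\mathbb{E}Z\le\kappa/t=1/4$. The list system was arbitrary, so (7) yields

$$
\rho(G)\le4\kappa+\frac{\rho(G)}{2(1-\delta)}.
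$$

Since $\rho(G)$ is finite, letting $\delta\to0$ proves the theorem. ∎

### 3.3 Characterization by excluded minors

We make the following assumptions on game (1).

(a) $X=\prod_vX_v$ has finitely many variables $v$. Each $X_v$ is a totally ordered set with least element $0$.

(b) There are finitely many terms $f_k:X\to[0,\infty]$. Each satisfies $f_k(\mathbf 0)=0$ and (2), and depends only on a set $B_k$ of variables.

(c) Each $g_i:X\to[0,\infty]$ is non-increasing and depends only on a set $N_i$ of variables. Moreover, $\nu(\mathbf 1_n)<\infty$.

Assumption (b) holds for non-negative submodular functions and for non-negative functions of one variable, provided that they vanish at zero. It also holds for the $0/\infty$ indicator of any join-closed constraint satisfied by $\mathbf 0$.

**Definition 3 (Interaction graph).** A game satisfying (a)–(c) *lives on* $G$ if:

- its variables are distinct vertices of $G$;
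- each $B_k$ is a clique; and
- each player with $|N_i|\ge2$ is a further vertex of $G$, adjacent to all of $N_i$.

Players with $|N_i|\le1$ impose no condition. Let $\gamma(G)$ be the least $\gamma\ge1$ such that every game living on $G$ has a non-empty $\gamma$-core.

**Theorem 2.** For a class $\mathcal G$ of graphs, $\sup_{G\in\mathcal G}\gamma(G)<\infty$ if and only if some complete graph is a minor of no member of $\mathcal G$. More precisely:

(i) If $G$ is planar, then $\gamma(G)\le32$.

(ii) If $G$ has no $K_h$ minor, where $h\ge3$, then $\gamma(G)=O(h^2\log h)$.

(iii) If $G$ has a $K_h$ minor, then $\gamma(G)\ge\frac14\log_2h$.

(iv) For every $h\ge4$, some graph without a $K_h$ minor has $\gamma(G)\ge(h-1)/4$.

Given a game living on $G$, form $G^+$ by adding a vertex adjacent to $N_i$ for each player with $|N_i|\le1$. The new vertices are leaves or isolated. Adding them preserves planarity, the absence of a $K_h$ minor for $h\ge3$, and treewidth at most $k$ for $k\ge1$.

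**Lemma 1.** Every game living on $G$ has a non-empty $\rho(G^+)$-core.

*Proof.* By LP duality, as in the Bondareva–Shapley theorem,

$$
\max\{\mathbf 1_n^Ty:\ y\ge0,\ w^Ty\le\nu(w)\ \forall w\}
=\min\Big\{\sum_w\lambda_w\nu(w):\ \lambda\ge0,\ \sum_w\lambda_ww\ge\mathbf 1_n\Big\}. \tag{8}
$$

Let $\lambda$ be optimal on the right. For each coalition $w$, choose $x^w$ within $\varepsilon$ of the infimum in (1).

Take the coalitions as plans, with weights $\lambda$. The list of a variable $v$ contains all coalitions, in non-increasing order of $x^w_v$. The list of player $i$ contains the coalitions with $w_i=1$, in any order. All these vertices are full. Any other vertex has an empty list.

Draw a complete consistent labeling $\sigma$ satisfying (5), and put $x_v:=x_v^{\sigma(v)}$. If a variable or player $u$ is adjacent to a variable $v$, then consistency gives $x_v\ge x_v^{\sigma(u)}$. Thus $x$ agrees on $B_k$ with $\bigvee_{w\in\sigma(B_k)}x^w$, and $x\ge x^{\sigma(i)}$ on $N_i$. By (b) and (c),

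$$
f_k(x)\le\sum_{w\in\sigma(B_k)}f_k(x^w),\qquad g_i(x)\le g_i(x^{\sigma(i)}).
$$

Take expectations, applying (5) to the cliques $B_k$ and $\{i\}$:

$$
\nu(\mathbf 1_n)\le\rho(G^+)\sum_w\lambda_w\Big[\sum_kf_k(x^w)+\sum_iw_ig_i(x^w)\Big]\le\rho(G^+)\sum_w\lambda_w(\nu(w)+\varepsilon).
$$

Let $\varepsilon\to0$. Every optimal solution on the left of (8) then belongs to the $\rho(G^+)$-core. ∎

*Proof of Theorem 2.* A planar graph has clique number at most $4$. Proposition 1(i), Theorem 1 and Lemma 1 therefore give (i).

For (ii), Fact 2 lets us apply Proposition 1(ii) to $G^+$ with $\Delta=O(h\sqrt{\log h})$. The clique number is at most $\Delta+1$, so $\rho(G^+)\le32(8\Delta+1)^2$.

Parts (iii) and (iv) are proved in Example 2 below. The characterization follows from (ii) and (iii). ∎

### 3.4 Two concrete examples

Both examples are network games. One product is made at nodes and shipped along edges, and each player has a unit demand at one node. Such a game lives on its network by Proposition 3 in Section 5.1, whose proof is independent of Theorem 2.

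A network game on a minor of $G$ can be reproduced on $G$: allow free shipments in both directions along the contracted edges, and none along the deleted edges.

**Example 1.** On a triangle, let each node have a unit demand and a plant with set-up cost $1$. Shipping from node $i$ to node $i+1$ modulo $3$ costs $1/2$ per unit. Every pair of players can be served for $3/2$, so every stable $y$ has $\mathbf 1_3^Ty\le9/4$. Serving all three costs $5/2$ with one or two plants, and $3$ with three plants. Hence every graph with a cycle carries a game whose core is empty.

**Example 2.** We use a standard set cover instance. For even $k\ge2$, let $H_k$ have $k$ plants, each with set-up cost $1$. For each set of $k/2$ plants there is one market, to which exactly these plants can ship, at no cost. The markets are the players.

Serving all markets requires $k/2+1$ plants. In a stable allocation, the markets of any one plant pay at most $1$. Summing over the plants gives $\mathbf 1_n^Ty\le2$. Therefore

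$$
\gamma(G)\ge(k+2)/4\qquad\text{whenever } H_k \text{ is a minor of } G. \tag{9}
$$

The graph $H_k$ has $k+\binom{k}{k/2}\le2^k$ vertices. For $h\ge4$, taking the largest even $k$ with $2^k\le h$ proves Theorem 2(iii). For smaller $h$, that claim is trivial.

The treewidth of $H_k$ is at most $k$, so $H_k$ has no $K_{k+2}$ minor. Taking the even $k\in\{h-3,h-2\}$ proves Theorem 2(iv).

## 4 Further results

On tree-like graphs, the labeling can be constructed directly. The following is proved in Appendix C.

**Proposition 2.** If $G$ is a forest, then $\rho(G)\le1$. If $G$ has treewidth at most $k$, then $\rho(G)\le k+1$.

**Theorem 3.** For games (1) under assumptions (a)–(c):

(i) Every game living on $G$ has a non-empty core if and only if $G$ is a forest.

(ii) If $G$ has treewidth at most $k$, where $k\ge1$, then $\gamma(G)\le k+1$. As a function of $k$, this is optimal up to a factor of $4$.

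*Proof.* The upper bounds follow from Proposition 2 and Lemma 1. Example 1 gives the converse in (i). For $k\ge2$, apply (9) with the largest even integer not exceeding $k$. This gives a graph of treewidth at most $k$ with $\gamma(G)\ge(k+1)/4$. For $k=1$, this lower bound is trivial. ∎

## 5 Applications

### 5.1 Production games with concave costs

Consider the Leontief substitution model with concave costs (Veinott, 1969). There is a finite set $V$ of goods and a finite set of activities. One unit of activity $j$ yields one unit of good $o(j)$ and consumes $a_{uj}\ge0$ units of each other good $u$. Put $a_{o(j),j}:=0$, and let $A$ be the net output matrix.

The cost $c_j:\mathbb{R}_+\to\mathbb{R}_+$ of activity $j$ is concave and non-decreasing, with $c_j(0)=0$. It may jump at zero. There are no capacities. Meeting a demand $b\in\mathbb{R}^V_+$ costs

$$
\varphi(b):=\inf_{z\ge0}\Big[\sum_jc_j(z_j):\ Az\ge b\Big].
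$$

The *supply graph* $G$ joins $u$ to $o(j)$ whenever $a_{uj}>0$.

To write this model in the form (1), we use prices as decisions. An *offer* for good $v$ is a tuple $(j,F,\ell,r)$ such that

$$
o(j)=v,\qquad F\ge0,\qquad \ell>0,\qquad r\in\mathbb{R}^V_+,\qquad c_j(s)\le F+\ell s\ \ \forall s\ge0.
$$

Its *price* is $\pi:=\ell+\sum_ua_{uj}r_u$. Let $X_v$ consist of all offers for $v$, with cheaper offers ranked higher and ties broken by a fixed linear order. Add a least element $0$, with $F=0$ and $\pi=\infty$.

Let $f(x)$ be the sum of the terms $F(x_v)$ and, for each ordered pair $(u,v)$ of adjacent goods, the $0/\infty$ indicator of the constraint

$$
x_v=(j,F,\ell,r)\ \text{ and }\ a_{uj}>0\quad\Longrightarrow\quad\pi(x_u)\le r_u.
$$

This constraint is join-closed, because a join keeps one of the two values of $x_v$ and can only lower the price of $u$. So all terms satisfy (b).

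**Proposition 3.** For every $b\ge0$,

$$
\varphi(b)=\inf_{x\in X}\Big[f(x)+\sum_vb_v\pi(x_v)\Big]. \tag{10}
$$

In particular, a feasible production game in which each player demands a single good lives on $G$.

*Proof.* Suppose that $x$ has finite value on the right. The set $U:=\{v:x_v\ne0\}$ contains the support of $b$ and all inputs of the chosen activities $j(v)$, $v\in U$. Let $M_{uv}:=a_{u,j(v)}$ for $u,v\in U$. The vectors of prices and slopes on $U$ satisfy

$$
\pi^T\ge\ell^T+\pi^TM,\qquad \pi>0,\quad\ell>0.
$$

Hence $M$ has spectral radius less than $1$, and $z:=(I-M)^{-1}b_U\ge0$ meets the demand. Moreover, $\ell^Tz\le\pi^T(I-M)z=\pi^Tb_U$. So $z$ costs at most $f(x)+\pi^Tb_U$.

Conversely, let $z$ be feasible, with support $J$. For $j\in J$, take an affine majorant of $c_j$ that is tight at $z_j$. Its intercept $F_j$ and its slope are non-negative. Let $\ell_j$ be the slope plus $\varepsilon>0$. Let $z'$ and $r\ge0$ be optimal primal and dual solutions of

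$$
\min\{\ell^Tz':\ A_Jz'\ge b,\ z'\ge0\}.
$$

For each good $v$ produced by $z'$, choose $j$ with $o(j)=v$ and $z'_j>0$, and put $x_v:=(j,F_j,\ell_j,r)$. Put $x_v:=0$ for all other goods.

By complementary slackness, $\pi(x_v)=r_v$ for every produced good. Every demanded good, and every input of a used activity, is produced by $z'$. Thus $x$ satisfies all constraints, and its value is at most

$$
\sum_{j\in J}F_j+r^Tb\le\sum_{j\in J}(F_j+\ell_jz_j)=\sum_jc_j(z_j)+\varepsilon\sum_jz_j.
$$

Letting $\varepsilon\to0$ proves (10). A player who demands $b_v$ units of good $v$ has the non-increasing private cost $b_v\pi(x_v)$, which depends on one variable. ∎

**Theorem 4 (Linear prices).** In the model above, let $d\ge0$ and $\varphi(d)<\infty$. There is a price vector $p\ge0$ with

$$
p^Td\ge\varphi(d)/\gamma(G)\qquad\text{and}\qquad p^Tb\le\varphi(b)\quad\text{for all } 0\le b\le d.
$$

Consequently, if the players have arbitrary demand vectors $b^i\ge0$ with sum $d$, then $y_i:=p^Tb^i$ defines a member of the $\gamma(G)$-core of $w\mapsto\varphi(\sum_iw_ib^i)$.

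*Proof.* Introduce one player with demand $d_v$ for each good with $d_v>0$. By Proposition 3, this game has a $\gamma(G)$-core member $y$. Put $p_v:=y_v/d_v$, and $p_v:=0$ if $d_v=0$. The first inequality follows.

Given $0\le b\le d$, draw a coalition $w$ with $\mathbb{E}w_v=b_v/d_v$. For every $x$,

$$
f(x)+\sum_vb_v\pi(x_v)=\mathbb{E}\Big[f(x)+\sum_vw_vd_v\pi(x_v)\Big]\ge\mathbb{E}[w^Ty]=p^Tb.
$$

Now apply (10). ∎

Thus $\varphi$ is supportable, in the sense of Sharkey and Telser (1978), up to the factor $\gamma(G)$. Only the technology is restricted by the graph. A player may demand any collection of goods.

### 5.2 Network, Steiner and lot-sizing games

In a network game, a shipment consumes one unit at one node and yields one unit at another. Production needs no input, so it adds no edge to $G$.

- **Concave-cost flow.** Every feasible uncapacitated game with non-decreasing concave production and shipping costs on a planar network has a non-empty $32$-core. Any node may host a plant, and costs may depend on the direction of shipment.
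- **Directed Steiner tree.** This is the case of pure set-up costs. If the digraph is planar after deleting the root, then the $32$-core is non-empty. By (8), a cheapest Steiner arborescence costs at most $32$ times a cheapest fractional cover of the terminals by rooted arborescences.
- **Lot-sizing.** For one stage, the supply graph is a path. Theorems 3 and 4 recover the core non-emptiness in van den Heuvel et al. (2007) and Chen and Zhang (2016), and allow concave holding and backlogging costs. For any number of stages in series, the supply graph lies in a grid, so the factor $32$ applies.

The first two statements hold with the factor $O(h^2\log h)$ on networks without a $K_h$ minor.

### 5.3 Submodular covering games

After a change of sign, the first closing question of Du et al. (2026) includes the game

$$
\mathbb{B}^n\ni w\mapsto\nu(w):=\min_{x\in\mathbb{B}^m}[f(x):\ Ax\ge w], \tag{11}
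$$

where $f$ is submodular and $A\in\mathbb{B}^{n\times m}$ has no zero row.

**Proposition 4.** Let $f=\sum_kf_k\ge0$, where each $f_k$ is real-valued and submodular, vanishes at zero, and depends only on the columns in $B_k$. Let $G$ be the row–column incidence graph of $A$ with each $B_k$ completed to a clique. Then game (11) lives on $G$, so Theorems 2 and 3 apply to it.

*Proof.* Let $g_i$ be the $0/\infty$ indicator of $(Ax)_i\ge1$. It remains to make the individual terms non-negative.

We use two facts from the theory of Edmonds (1970). Every linear minorant of a submodular function that vanishes at zero is dominated by a base. Also, the base polytope of a sum is the sum of the base polytopes. Since $f\ge0$, there are therefore bases $s^k$ of the $f_k$, supported on $B_k$, with $s:=\sum_ks^k\ge0$. Hence

$$
f(x)=\sum_k\big(f_k(x)-(s^k)^Tx\big)+\sum_vs_vx_v.
$$

Each term on the right is non-negative and submodular, and vanishes at zero. So (b) holds. ∎

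For example, take a non-negative quadratic cost $b^Tx+x^TQx$, where $Q$ is symmetric with non-positive off-diagonal entries. Then $G$ is the incidence graph of $A$, with an edge added between columns $j\ne k$ whenever $q_{jk}\ne0$.

## 6 Concluding remarks and open questions

For games satisfying (a)–(c), forests are exactly the graphs that guarantee a core. Classes that exclude a minor are exactly those that guarantee a constant-factor approximate core. These statements concern all games on a given graph. They do not provide a compact dual description of the core of each individual game, which Du et al. (2026) also ask for.

Three further questions remain.

(i) The worst factor on graphs without a $K_h$ minor lies between $\Omega(h)$ and $O(h^2\log h)$. A bound $\kappa(G)=O(\Delta)$ in Proposition 1 would nearly close this gap.

(ii) What is the best constant for planar graphs? We do not expect $32$ to be tight.

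(iii) Can a constant-factor allocation for planar network games be found in polynomial time? Our allocation solves (8), which has exponentially many constraints. A positive answer would also approximate the optimal value of planar directed Steiner tree within a constant.

## 7 Appendix: proofs

### Appendix A: Proof of Proposition 1(i)

Delete the uncolored vertices. Contract every edge whose ends have the same color, adding the weights. These operations leave $\Phi$ unchanged.

Divide the colors into two groups by independent fair coins, and keep only the edges between the groups. The chains of each pair of colors survive with probability $1/2$. It therefore suffices to prove

$$
\Phi(\alpha)\le2\alpha(V) \tag{12}
$$

for planar graphs in which every edge joins colors from different groups.

Each edge now lies in exactly one chain. Chains without an edge contribute zero, and we ignore them. Put $W:=\{v:\alpha_v>0\}$. We use induction on $|V|+|E|+|W|$, the case $W=\emptyset$ being trivial. There are three reductions.

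1. If a chain contributes zero to $\Phi$, delete its edges.
2. If a vertex is isolated, delete it.
3. If $v\notin W$ has neighbors, all of one color $b$, contract $v$ and its neighbors to a single vertex of color $b$ that carries their total weight.

Each reduction preserves the hypotheses and does not increase $\alpha(V)$. The first two leave $\Phi$ unchanged. In the third, every contributing chain maps into a chain for the same pair of colors, and positive weight keeps its color. Chains that merge were disjoint, and

$$
\min\{s+s',t+t'\}\ge\min\{s,t\}+\min\{s',t'\}.
$$

So $\Phi$ does not decrease. In each case, induction gives (12).

Suppose that no reduction applies. Then both color classes of every chain meet $W$, and every vertex outside $W$ lies in at least two chains. Chains are connected, and the graph is bipartite and planar, so

$$
\sum_C(|C\cap W|-1)\le\sum_C(|E(C)|-|C\setminus W|)\le|E|-2|V\setminus W|\le2|W|.
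$$

Subtract $\varepsilon:=\min_{v\in W}\alpha_v$ from every weight in $W$. The contribution of an $ab$-chain $C$ falls by at most

$$
\varepsilon\max\{|C^a\cap W|,|C^b\cap W|\}\le\varepsilon(|C\cap W|-1).
$$

Thus the left side of (12) falls by at most $2\varepsilon|W|$, while the right side falls by exactly that amount. The set $W$ shrinks, so induction completes the proof. ∎

### Appendix B: Proof of Proposition 1(ii)

Put $p:=8\Delta+1$, $N:=p^2$ and $D:=4N$. Suppose that $\Phi(\alpha)>D\alpha(V)$ for some coloring and weights. We construct a minor of minimum degree greater than $\Delta$.

**A random walk.** For every $ab$-chain $C$ that contributes to $\Phi$, give each pair $u\in C^a$, $v\in C^b$ the symmetric mass

$$
\mu(uv):=\frac{\alpha_u\alpha_v}{\max\{\alpha(C^a),\alpha(C^b)\}}.
$$

All other pairs have mass zero. The total mass is $\Phi(\alpha)$. The mass between $u$ and the vertices of any one color is at most $\alpha_u$.

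Repeatedly discard a vertex $u$ whose remaining incident mass $\mu(u)$ is at most $D\alpha_u$. This removes mass at most $D\alpha(V)$, so some vertices remain. On them, consider the walk with transition probabilities $\mu(uv)/\mu(u)$. It has the following properties.

- It is reversible, with stationary distribution $\beta(u)$ proportional to $\mu(u)$.
- Each step changes color, and reaches any given color with probability at most $1/D$.
- The ends of each possible step are joined in $G$ by a path that uses only their two colors.

Fix such a path $P_{uv}=P_{vu}$ for each possible step. These paths may pass through discarded vertices.

**Random tags.** Give each color an independent uniform *tag* $ij\in[p]\times[p]$. A vertex inherits the tag of its color. For $i\ne j$, a possible walk $v_0v_1v_2v_3$ is a *link from $i$ to $j$* if its tags are

$$
ii,\quad ij,\quad ji,\quad jj.
$$

Its reversal is a link from $j$ to $i$. Given the tags, let $q_j(v)$ be the probability that three steps from $v$ form a link to $j$. The vector $q(v)$ is zero unless $v$ has a tag of the form $ii$.

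Condition on $v$ having tag $ii$. A three-step walk from $v$ has four distinct colors with probability at least $1-3/D$. Hence

$$
\mathbb{E}\|q(v)\|_1\ge(p-1)N^{-3}(1-3/D).
$$

Next fix $j\ne i$ and two three-step walks from $v$. If a color occurs at two different positions, in one walk or across the two, then they cannot both be links to $j$. Otherwise both are links to $j$ with probability $N^{-3}\xi_1\xi_2\xi_3$, where $\xi_s=1$ if the walks have the same color at position $s$, and $\xi_s=1/N$ if not.

Now let the two walks be random and independent. Given the first walk and the earlier steps of the second, $\xi_s$ has mean at most $1/N+1/D=5/(4N)$. Therefore

$$
\mathbb{E}\|q(v)\|_2^2\le(p-1)N^{-6}(5/4)^3.
$$

Since $p-1=8\Delta$ and $D\ge324$, Jensen's inequality gives

$$
\mathbb{E}\big[\|q(v)\|_1-2\sqrt\Delta\,\|q(v)\|_2\big]\ge\Delta N^{-3}\big[8(1-3/324)-\sqrt{62.5}\,\big]>0.
$$

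We can thus fix the tags so that

$$
\sum_v\beta(v)\|q(v)\|_1>2\sqrt\Delta\sum_v\beta(v)\|q(v)\|_2. \tag{13}
$$

**Pruning.** Give each link its probability under the stationary walk. This is invariant under reversal, and the total is the left side of (13).

Whenever the remaining links that start at some vertex $v$ lead to between $1$ and $\Delta$ different indices $j$, delete them and their reversals. By the Cauchy–Schwarz inequality, this removes probability at most $2\beta(v)\sqrt\Delta\,\|q(v)\|_2$. Each vertex is treated at most once.

By (13), a non-empty family of links survives. It is closed under reversal, and every vertex that starts a surviving link starts surviving links to more than $\Delta$ indices. From now on we use only these links.

**The minor.** Let $S_i$ be the set of vertices on the first paths $P_{v_0v_1}$ of the links from $i$. All their tags have first coordinate $i$, so the sets $S_i$ are disjoint.

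Let $Y_{ij}=Y_{ji}$ be the set of vertices on the middle paths $P_{v_1v_2}$ of the links between $i$ and $j$. Their tags are $ij$ or $ji$. Hence these sets are disjoint for different unordered pairs, and $Y_{ij}$ meets no $S_l$ other than $S_i$ and $S_j$.

Every middle path has its ends in $S_i\cup S_j$. So every component of the subgraph induced by $Y_{ij}\setminus(S_i\cup S_j)$ has a neighbor in $S_i$ or in $S_j$. Add each such component to one of these two sets in which it has a neighbor. The enlarged sets $\widehat S_i$ are still disjoint.

Every component $Q$ of the subgraph induced by $\widehat S_i$ contains the first vertex $v_0$ of a link from $i$. For each link from $v_0$ to an index $j$, its three paths lie in $\widehat S_i\cup\widehat S_j$. Here we use that the last path is the first path of the reversed link. These paths lead from $Q$ into $\widehat S_j$, so $Q$ is adjacent to a component of $\widehat S_j$. This holds for more than $\Delta$ indices $j$.

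Contract all components of all the sets $\widehat S_i$, and delete the other vertices. The result is a non-empty minor of minimum degree greater than $\Delta$, a contradiction. ∎

### Appendix C: Proof of Proposition 2

**Forests.** Split plans so that every full list has a prefix of weight exactly $1$, called its *head*. The head of a list that is not full is the whole list.

For each entry $a$ of the head at $v$, choose a measurable set $I(v,a)\subseteq[0,1]$ of measure $\lambda_a$. We require the sets at each vertex to be disjoint, and $I(u,a)=I(v,a)$ whenever $u,v$ are adjacent and both sets are defined. To achieve this, root each tree and work downward. At each vertex, copy the sets of the entries shared with the parent, and place the others in the unused part of $[0,1]$.

Draw $\xi$ uniformly from $[0,1]$. Put $\sigma(v):=a$ if $\xi\in I(v,a)$, and $\sigma(v):=\bot$ if there is no such $a$. Almost surely, $\sigma$ is complete.

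Let $u,v$ be adjacent with $a=\sigma(v)\in L_u$. If $a$ is in the head at $u$, then $\sigma(u)=a$. Otherwise $u$ is full and its label precedes $a$. So $\sigma$ is consistent. On any clique, a plan $a$ has at most one set, which gives (5) with $\rho=1$.

**Treewidth at most $k$.** Put $d:=k+1$. For an integer $L\ge d$, replace each plan $a$ by $\lceil L\lambda_a\rceil$ consecutive copies of weight $1/L$. It suffices to prove (5) with $\rho=d$ for this system, and then let $L\to\infty$ using compactness.

The construction is a discrete form of the multiply monotone copulas of McNeil and Nešlehová (2009). With the convention $\binom st=0$ for $s<t$, define

$$
\psi(0,m):=\binom{L-m}{d}\Big/\binom Ld,\qquad\psi(j+1,m):=\psi(j,m)-\psi(j,m+1).
$$

Pascal's identity gives $\psi(j,m)=\binom{L-j-m}{d-j}/\binom Ld$ for $j\le d$. In particular, $\psi(d,m)$ is non-increasing in $m$. Thus $\psi(j,m)\ge0$ for all $j\le d+1$.

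Give each $R\subseteq\Omega$ the signed mass $\psi(|R|,|\Omega|-|R|)$. By the recursion, the event that $R$ contains $j$ specified plans and avoids $m$ other specified plans has mass $\psi(j,m)$. The total mass is $1$.

For $|B|\le d$, prescribing the values of $\sigma_R$ on $B$ is either impossible or an event of this form with $j\le d$. Hence the signed measure induces a probability distribution on the labelings of each bag. These distributions agree on intersections, so Fact 3 combines them into one random labeling $\sigma$. It is consistent because every edge lies in a bag. It is complete because $\psi(0,m)=0$ for $m\ge L$.

Finally, let $B$ be a clique, so that $B$ lies in a bag. Prescribing $\sigma_R$ on $B$ and also requiring $a\in R$ is either impossible or an event with $j\le d+1$. Its mass is therefore non-negative. Summing over all prescriptions on $B$ gives

$$
\Pr[a\in\sigma(B)]\le\psi(1,0)=d/L.
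$$

This is (5) with $\rho=k+1$. ∎
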